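# Tiered NAT Models: Causal Interactions That Change with Severity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Non-Impeding Noisy-AND Tree (NAT) model uses one tree of reinforcing and undermining interactions for all values of the effect. We ask whether each severity threshold may have its own tree, and whether the resulting *tiered* model can still be trans-causalized. Suppose that every cause can be inactive. The trees then define a conditional probability table for all parameter values exactly when consecutive trees satisfy a known correctness criterion of linear logic. We prove that every such model with $n$ causes and bounded domains compiles exactly into a sum-product network of size $O(n\,\alpha(n))$, where $\alpha$ is the inverse Ackermann function. This bound is optimal in the worst case, although linear size suffices if subtraction is allowed. In contrast, for some such models every factorization with hidden variables requires an exponentially large junction tree. Polynomial-time checking and the upper bound extend to models with one always-active cause. (Keywords: Bayesian networks, Causal independence models, Sum-product networks)**

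## I. Introduction

A discrete Bayesian network (BN) [1] attaches to each variable a conditional probability table (CPT), whose size is exponential in the number of parents. Causal independence models, such as noisy-OR [1] and noisy-MAX [2], replace the table by a few parameters per cause. NAT models [3] also let groups of causes reinforce or undermine each other, as specified by a tree. Xiang and Loker [4] showed how to *trans-causalize* a NAT model, that is, to convert it exactly into a tree-shaped BN segment with small hidden variables. Multiplicative factorization [5] is an earlier conversion with the same purpose.

Reinforcing and undermining are defined relative to a value of the effect [4, Def. 1]. Yet a NAT model uses the same tree for every value. Two treatments might reinforce each other in giving some relief, and undermine each other in giving full recovery. No NAT model expresses this.

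This work studies *tiered* NAT models, which have one tree per threshold of the effect. The trees cannot be chosen freely, since negative probabilities may result. We call a choice *coherent* if this happens for no parameter values. The first three results below concern $n$ causes that can all be inactive.

First, a choice is coherent exactly when consecutive trees avoid a pattern that we call a ring. The logical content of this statement is due to Retoré [6], [7]. Our contribution here is its connection to causal models.

Second, and mainly, we determine the cost of compiling coherent models into sum-product networks (SPNs) [8], [9]. Each CPT entry is a difference of two NAT probabilities, while an SPN cannot subtract. In general, removing a single subtraction can enlarge a circuit exponentially [10], [11]. For coherent models with bounded domains and at least three effect values, we prove that the worst-case SPN size is $\Theta(n\,\alpha(n))$.

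Third, trans-causalization does not extend to this class. For some coherent models with binary causes and a ternary effect, every factorization with hidden variables needs a junction tree cluster with $2^{\Omega(n)}$ configurations.

Fourth, we allow one persistent cause, such as a leak [12]. Rings may then be harmless. We show that coherence remains decidable in polynomial time, and that the SPN upper bound still holds.

Section II gives background, and Section III defines tiered models. Sections IV through VIII treat coherence, compilation, its optimality, the limit of trans-causalization, and the persistent cause. Section IX discusses related work. The compilation is proved in the main text, and all other proofs are in the Supplementary Materials.

## II. Background on NAT Models

The effect $e$ has values $e^0<\dots<e^\eta$. Each of $n$ causes has at most $\kappa$ values. Until Section VIII, each cause $c$ has an inactive value $c^0$ and at least one active value. For each active value $c^j$, the *single-causals* $P(e^k\leftarrow c^j)$, $k=0,\dots,\eta$, form a distribution.

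We write a NAT as a formula in which each cause occurs once, with $\wedge$ for direct gates and $\vee$ for dual gates. Gates with more than two inputs are bracketed arbitrarily. The two inputs of a gate are its *halves*. Two leaves *undermine* each other if their lowest common gate is $\wedge$, and *reinforce* each other otherwise.

An *outcome* gives each cause a value $1$ (success), $0$ (failure), or $*$ (inactive). The gates are Boolean on $\{0,1\}$, and $*$ is neutral for both. Thus $*$ is the value *aaci* of [4]. Both gates are associative, commutative, and monotone in the order $0<*<1$. A formula has value $*$ exactly when all its leaves do. The empty formula has value $*$.

Given a configuration $x$ of the causes, let each active cause $c$ independently draw an effect value $z_c$ from its single-causals. Let $a^k$ be the outcome in which an active $c$ succeeds iff $z_c\ge e^k$. The CPT of a NAT $T$ is given by [3], [4]

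$$P(e\ge e^k\mid x)=\Pr[T(a^k)=1]\qquad(k=1,\dots,\eta).$$

With one indicator $\lambda$ per value of each variable, the *polynomial* of a CPT is

$$\sum_{x,k}P(e^k\mid x)\,\lambda_{e^k}\prod_c\lambda_{x_c}.$$

An *SPN for the CPT* is a circuit of sums and products, with non-negative constants, that computes this polynomial. The inputs of a sum must concern the same variables, and the inputs of a product must concern disjoint sets of variables. The size of a circuit is its number of edges.

## III. Tiered NAT Models: Motivation & Overview

*Definition 1:* A *tiered NAT* is a sequence $T_1,\dots,T_\eta$ of NATs over the same causes. Together with single-causals, it specifies

$$P(e\ge e^k\mid x)=\Pr[T_k(a^k)=1]\qquad(k=1,\dots,\eta).\tag{1}$$

It is *coherent* if (1) is non-increasing in $k$ for all single-causals and all $x$.

Consider the surface enhancers of [4], where $h_1,h_2$ are acidic and $b_1,b_2$ are basic. Let strong enhancement follow

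$$T_2=(h_1\vee h_2)\wedge(b_1\vee b_2).$$

Suppose that, for at least mild enhancement, only enhancers of the same index interfere:

$$T_1=(h_1\wedge b_1)\vee(h_2\wedge b_2).$$

This looks safe, as every pair that undermines in $T_1$ also undermines in $T_2$. Now activate all four causes, with single-causals $0.05$ for $e^1$ and $0.5$ for $e^2$. Then (1) gives

$$P(e\ge e^1\mid x)=1-(1-0.55^2)^2\approx0.513,\qquad P(e\ge e^2\mid x)=0.75^2\approx0.563.$$

Hence $P(e^1\mid x)$ is negative.

Our analysis works on two consecutive trees at a time. We show that a coherent pair can be split recursively into smaller pairs. Each split expresses the difference between the trees as a sum of non-negative terms. Sharing products across splits then gives the size bound.

## IV. Coherence of Tiered NAT Models

A *pair* $(S,T)$ consists of two formulas over the same causes. We write $S\le T$ if $S(a)\le T(a)$ for every outcome $a$. Equivalently, the pair has no *violation*, which is an outcome with $S(a)\ne0$ and $T(a)=0$. Lemma 1 reduces coherence to this order.

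*Lemma 1:* A tiered NAT is coherent iff $T_{k+1}\le T_k$ for $1\le k<\eta$.

*Definition 2:* A *ring* of $(S,T)$ is a cyclic sequence of distinct causes $c_1,\dots,c_{2m}$ ($m\ge1$) with the following property. Among these causes, the pairs that reinforce in $S$ are exactly the $\{c_{2j-1},c_{2j}\}$, and those that undermine in $T$ are exactly the $\{c_{2j},c_{2j+1}\}$.

In Section III, $h_1,h_2,b_2,b_1$ is a ring of $(T_2,T_1)$.

The *members* of $S$ are its maximal subformulas whose root is not $\wedge$. The members of $T$ are its maximal subformulas whose root is not $\vee$. Thus $S$ is the conjunction of its members, and $T$ is the disjunction of its members.

*Definition 3:* A *split* of $(S,T)$ divides the causes into two nonempty sides so that every member lies on one side, with at most one exception. The exceptional *crossing* member must have one half on each side. We write $(S_i,T_i)$ for the pair restricted to side $i$.

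Lemma 2 is a form of the splitting lemma of linear logic [7].

*Lemma 2:* Every pair with at least two causes has a ring or a split, and one of these can be found in polynomial time.

A split determines an intermediate formula $M$, according to two cases.

**Case T.** No member of $S$ crosses. Let $A_i$ be the half of the crossing member on side $i$, or empty if no member crosses. Let $R_i$ be the disjunction of the non-crossing members of $T$ on side $i$. Then $T_i=A_i\vee R_i$, and

$$S=S_1\wedge S_2,\qquad M:=T_1\wedge T_2,\qquad T=(A_1\wedge A_2)\vee R_1\vee R_2.\tag{2}$$

**Case S.** A member $A_1\vee A_2$ of $S$ crosses. Let $R_i$ be the conjunction of the other members of $S$ on side $i$. Then $S_i=A_i\wedge R_i$, and

$$S=(A_1\vee A_2)\wedge R_1\wedge R_2,\qquad M:=S_1\vee S_2,\qquad T=T_1\vee T_2.\tag{3}$$

*Lemma 3:* If $S_1\le T_1$ and $S_2\le T_2$, then $S\le M\le T$.

Theorem 1 identifies the coherent choices of trees.

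*Theorem 1:* When every cause can be inactive, $S\le T$ iff $(S,T)$ has no ring. Hence a tiered NAT is coherent iff no pair $(T_{k+1},T_k)$ has a ring. In polynomial time, one can find a ring or establish that there is none.

Inspecting a bounded number of causes at a time is insufficient. For $S=\bigwedge_{j=1}^m(c_{2j-1}\vee c_{2j})$ and $T=\bigvee_{j=1}^m(c_{2j}\wedge c_{2j+1})$, with cyclic indices, every ring uses all $2m$ causes.

## V. Compilation into Sum-Product Networks

For a set $E$ of outcomes over causes $V$, let

$$\langle E\rangle=\sum_{a\in E}\prod_{c\in V}\mu_{c,a_c},$$

where the $\mu_{c,t}$ are indeterminates. The *profile* of a formula $F$ consists of $\langle F=0\rangle$, $\langle F=*\rangle$, and $\langle F=1\rangle$. For $S\le T$, let

$$D(S,T)=\langle S=0,\ T=1\rangle.$$

We repeatedly use a *composition rule*. Suppose that $V$ is divided into boundedly many blocks, and the outcomes of each block into boundedly many classes whose polynomials are available. If $E$ depends only on these classes, then $\langle E\rangle$ is a sum of boundedly many products, with one factor per block. It adds $O(1)$ edges to an SPN. Empty classes are omitted, and a block without causes contributes a constant.

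We also use a result of Alon and Schieber [13]. If the $r$ nodes of a tree carry elements of a semigroup, then after $O(r)$ semigroup operations, the product along any path takes $O(\alpha(r))$ further operations.

*Lemma 4:* If $S\le T$ over $n$ causes, then $D(S,T)$ has an SPN of size $O(n\,\alpha(n))$.

*Proof:* Restriction preserves $S\le T$. By Theorem 1 and Lemma 2, we can therefore split recursively down to single causes. The recursion tree has fewer than $2n$ nodes. At each split, a non-crossing member passes to one child, where we call it *inherited*. A crossing member is replaced by subformulas of its halves. Hence every member at every node is a subformula of the original $S$ or $T$.

*Step 1.* Compute the profiles of all subformulas of $S$ and $T$ by the composition rule. This costs $O(n)$.

*Step 2.* For each non-root node $\nu$, we compute the profile of the disjunction of its inherited members of $T$. The nodes at which a given subformula $F$ is inherited form a path in the recursion tree, possibly empty. Label each node $\nu$ by its own unit vector. By [13], a circuit of $O(n\,\alpha(n))$ vector additions computes the sums along all the nonempty paths. In this circuit, the number of routes from input $\nu$ to the output for $F$ is one if $F$ is inherited at $\nu$, and zero otherwise.

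Reverse all wires, feed $F$ in at its former output, and let each gate form the disjunction of what it receives. The former input $\nu$ receives each of its inherited members exactly once. Every gate passes what it receives to some such $\nu$. The formulas that it combines therefore have disjoint leaves, and the composition rule applies. All the profiles cost $O(n\,\alpha(n))$ in total.

Do the same for conjunctions of inherited members of $S$. At every split, this gives the profiles of $R_1,R_2$. Together with Step 1, it gives those of $S_i,T_i$ at constant extra cost.

*Step 3.* We compute $D$ from the leaves of the recursion upward. For a single cause it is zero. At a split, Lemma 3 gives $S\le M\le T$. Since $M$ has the same leaves as $S$ or as $T$, it cannot be $*$ when $S=0$ and $T=1$. Therefore

$$D(S,T)=D(S,M)+D(M,T).\tag{4}$$

By (2) and (3), one of the two events on the right depends only on the values of $A_1,R_1,A_2,R_2$. Their profiles are available. The other depends only on the values of $S_1,T_1,S_2,T_2$. The outcomes of side $i$ fall into the four classes

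$$T_i=0,\qquad S_i=*,\qquad S_i=1,\qquad(S_i=0,\ T_i=1).\tag{5}$$

Both $S_i$ and $T_i$ are constant on each class. The first three class polynomials belong to profiles, and the last is $D(S_i,T_i)$. Hence (4) costs $O(1)$ per split. □

Theorem 2 extends the construction to the whole CPT.

*Theorem 2:* For every coherent tiered NAT whose causes can all be inactive, and all single-causals, the CPT has an SPN of size $O(\eta\,n\,(\kappa+\alpha(n)))$. It can be constructed in polynomial time.

*Proof:* Substitute $\lambda_{c^0}$ for $\mu_{c,*}$, and

$$\sum_{j>0}P(e\ge e^k\leftarrow c^j)\lambda_{c^j},\qquad\sum_{j>0}P(e<e^k\leftarrow c^j)\lambda_{c^j}$$

for $\mu_{c,1}$ and $\mu_{c,0}$, respectively. At cost $O(n\kappa)$, this turns $\langle E\rangle$ into $\sum_x\Pr[a^k\in E]\prod_c\lambda_{x_c}$.

The entries for $e^0$ and $e^\eta$ come from the profiles of $T_1$ and $T_\eta$. For $0<k<\eta$, we have $T_{k+1}(a^{k+1})\le T_{k+1}(a^k)\le T_k(a^k)$, and so

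$$P(e^k\mid x)=\Pr[T_{k+1}(a^k)=0,\ T_k(a^k)=1]+\Pr[T_{k+1}(a^{k+1})=0,\ T_{k+1}(a^k)=1].$$

Lemma 4 handles the first term. For the second, record for each subformula $F$ of $T_{k+1}$ the pair $(F(a^k),F(a^{k+1}))$. It has four possible values and is determined by the pairs of its halves. The composition rule handles this term at cost $O(n\kappa)$, including the leaves.

Finally, multiply the result for each $k$ by $\lambda_{e^k}$ and add. All steps take polynomial time. □

## VI. Optimality of the Compilation

If subtraction is allowed, (1) gives a circuit of size $O(\eta\,n\,\kappa)$ directly from the profiles. We show that SPNs cannot avoid the factor $\alpha(n)$.

Take $m$ intervals in $\{1,\dots,m\}$. Introduce a binary cause $b_t$ for each point and a binary cause $f_I$ for each interval. Given a map $\pi$ from the intervals to $\{1,\dots,m+1\}$, let $\Phi_t$ be the disjunction of the $f_I$ with $\pi(I)=t$. Define

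$$Q_\pi=\Phi_1\vee\big(b_1\wedge\big(\Phi_2\vee(b_2\wedge\cdots(b_m\wedge\Phi_{m+1})\cdots)\big)\big),\tag{6}$$

dropping empty subformulas. Let $T_1$ use $\pi(I)=\min I$, and let $T_2$ use $\pi(I)=\max I+1$. The interaction between $f_I$ and $b_t$ changes with severity exactly when $t\in I$. The proof of Theorem 3 extracts a circuit for interval sums from any SPN for this model.

*Theorem 3:* For every even $n$, there is a coherent tiered NAT with $\eta=2$ and $n$ binary causes, and a choice of single-causals, such that every SPN for the CPT has size $\Omega(n\,\alpha(n))$. The bound holds for every circuit of sums and products with non-negative constants that computes the polynomial of the CPT.

## VII. Limit of Trans-Causalization

A *factorization* of a CPT is a set of real-valued potentials over the effect, the causes, and finitely many discrete hidden variables. Their product, summed over the hidden variables, must equal the CPT. This covers both trans-causalization and multiplicative factorization.

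For an ordinary NAT with bounded domains, trans-causalization admits a junction tree whose clusters have bounded size [4]. Theorem 4 shows that two tiers can destroy this property.

*Theorem 4:* For infinitely many $n$, there is a coherent tiered NAT with $\eta=2$, $n$ binary causes, and all single-causals equal to $1/3$, with the following property. Every junction tree of every factorization of its CPT has a cluster with $2^{\Omega(n)}$ configurations.

By Theorem 2, the same CPTs have SPNs of almost linear size.

## VIII. Tiered NAT Models with a Persistent Cause

A cause $\ell$ is *persistent* if it has no inactive value. Coherence then concerns only outcomes with $a_\ell\ne*$, and Theorem 1 no longer applies. For instance, $\ell\wedge S_0\le\ell\vee T_0$ on these outcomes, whatever rings $(S_0,T_0)$ has.

We fix the outcome of $\ell$, which introduces constants.

*Definition 4:* A *pointed pair* consists of formulas $S,T$ over the same non-persistent causes, with additional constant leaves. Formula $T$ has exactly one leaf $1$, the *source*. All other constants are *sinks*: leaves $0$ in $T$ and leaves $1$ in $S$.

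Setting $\ell=1$ gives a pointed pair. The order, violations, members, and rings are defined as before. A split now also assigns each constant to a side.

Lemma 5 is where it matters that there is only one source.

*Lemma 5:* If a pointed pair has a violation, then one can delete all but at most one of its sinks and still have a violation.

Lemma 6 uses this to remove harmless rings.

*Lemma 6:* Given a pointed pair $(S,T)$ with a ring, one can in polynomial time either find a violation, or obtain a pointed pair $(S',T')$ with fewer causes such that $S\le T$ iff $S'\le T'$. Here $S'$ arises by replacing subformulas of $S$ by $1$, and $T'$ by replacing subformulas of $T$ by $0$.

Once rings are removed, Lemma 7 restores splitting.

*Lemma 7:* Suppose that a pointed pair has no ring and that its source is not a member of $T$. In polynomial time, one can find a violation or a split with all constants on one side.

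*Theorem 5:* For tiered NATs with exactly one persistent cause, coherence is decidable in polynomial time. The CPT of every coherent such model has an SPN of size $O(\eta\,n\,(\kappa+\alpha(n)))$.

## IX. Discussion and Conclusion

### A. Discussion on Related Work

The direct and dual gates, with *aaci* as neutral value, behave like the connectives tensor and par in the coherence semantics of linear logic. In substance, the equivalence in Theorem 1 is Retoré's semantic characterization of proof nets with the mix rule [6]. The use of Kotzig's theorem [14] in Lemma 2 also follows Retoré [7]. Nguyễn [15] gives a linear-time correctness test for such nets. We include the short proof because the compilation needs its splits.

Shih et al. [16] used semigroup range sums to obtain inverse Ackermann bounds for smoothing circuits. Their lower bound concerns algorithms that retain the input circuit. Theorem 3 rests on the same result of Chazelle and Rosenberg [17], but bounds every subtraction-free circuit for a given CPT. Reversing the wires of a semigroup circuit is standard [18]. So is the use of balanced partitions in Theorem 4; see [19].

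Letting an aggregation rule depend on the threshold also appears in the level-dependent capacities of [20].

If all causes are persistent, $S\le T$ is a classical linear inference. Validity of such inferences is coNP-complete in general [21]. We leave open the case of two persistent causes. We also leave open the case of trees that give a valid CPT only for particular single-causals.

### B. Conclusion

The interactions in a NAT model can change with severity, subject to a condition that is checkable in polynomial time when at most one cause is persistent. The coherent models need no more numerical parameters than ordinary NAT models. They may have no factorization with a small junction tree. Nevertheless, with bounded domains and at most one persistent cause, they have SPNs of size $O(n\,\alpha(n))$. This size is necessary in the worst case, already for two tiers and no persistent cause.

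## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] F. Díez, "Parameter adjustment in Bayes networks: The generalized noisy OR-gate," in *Proc. UAI*, 1993.

[3] Y. Xiang, "Non-impeding noisy-AND tree causal models over multi-valued variables," *Int. J. Approximate Reasoning*, vol. 53, 2012.

[4] Y. Xiang and D. Loker, "Trans-causalizing NAT-modeled Bayesian networks," *IEEE Trans. Cybernetics*, vol. 52, 2022.

[5] Y. Xiang and Y. Jin, "Efficient probabilistic inference in Bayesian networks with multi-valued NIN-AND tree local models," *Int. J. Approximate Reasoning*, vol. 87, 2017.

[6] C. Retoré, "A semantic characterisation of the correctness of a proof net," *Math. Structures in Computer Science*, vol. 7, 1997.

[7] C. Retoré, "Handsome proof-nets: Perfect matchings and cographs," *Theoretical Computer Science*, vol. 294, 2003.

[8] A. Darwiche, "A differential approach to inference in Bayesian networks," *J. ACM*, vol. 50, 2003.

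[9] H. Poon and P. Domingos, "Sum-product networks: A new deep architecture," in *Proc. UAI*, 2011.

[10] L. Valiant, "Negation can be exponentially powerful," *Theoretical Computer Science*, vol. 12, 1980.

[11] "d-DNNF is not polynomially closed under negation," arXiv:2612.32138, 2026.

[12] Y. Xiang and Q. Jiang, "NAT model based compression of Bayesian network CPTs over multi-valued variables," *Computational Intelligence*, vol. 34, 2018.

[13] N. Alon and B. Schieber, "Optimal preprocessing for answering on-line product queries," TR 71/87, Tel Aviv University, 1987; arXiv:2406.06321.

[14] A. Kotzig, "On the theory of finite graphs with a linear factor II," *Mat.-Fyz. Časopis*, vol. 9, 1959.

[15] L. T. D. Nguyễn, "Unique perfect matchings, forbidden transitions and proof nets for linear logic with Mix," *Logical Methods in Computer Science*, vol. 16, 2020.

[16] A. Shih, G. Van den Broeck, P. Beame, and A. Amarilli, "Smoothing structured decomposable circuits," in *Proc. NeurIPS*, 2019.

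[17] B. Chazelle and B. Rosenberg, "The complexity of computing partial sums off-line," *Int. J. Computational Geometry & Applications*, vol. 1, 1991.

[18] A. Kulikov, I. Mikhailin, A. Mokhov, and V. Podolskii, "Complexity of linear operators," arXiv:1812.11772.

[19] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky, "Knowledge compilation meets communication complexity," in *Proc. IJCAI*, 2016.

[20] S. Greco, B. Matarazzo, and S. Giove, "The Choquet integral with respect to a level dependent capacity," *Fuzzy Sets and Systems*, vol. 175, 2011.

[21] A. Das and L. Straßburger, "On linear rewriting systems for Boolean logic and some applications to proof theory," *Logical Methods in Computer Science*, vol. 12, 2016.

[22] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Annals of Mathematics*, vol. 182, 2015.

## Supplementary Materials

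### Proof of Lemma 1

[Sufficiency] Since $a^{k+1}\le a^k$ in every coordinate, $T_{k+1}(a^{k+1})\le T_{k+1}(a^k)\le T_k(a^k)$. Hence (1) is non-increasing.

[Necessity] Let $a$ be a violation of $(T_{k+1},T_k)$. Then $T_k(a)=0$ and $T_{k+1}(a)=1$. Activate the causes with $a_c\ne*$. Choose single-causals so that $z_c=e^\eta$ if $a_c=1$, and $z_c=e^0$ if $a_c=0$. Then $a^k=a^{k+1}=a$, and (1) rises from $0$ to $1$. □

### Proof of Lemma 2

If every member is a leaf, any division into two nonempty sides is a split. Otherwise, form a graph $G$ whose vertices are the halves of all non-leaf members. Join the two halves of each member by a *matching edge*. Join a half in $S$ to a half in $T$ by a *cause edge* if they share a cause. The matching edges form a perfect matching.

Suppose that a matching edge is a bridge. Delete it, and take the component of one endpoint. Put the causes in the halves of this component on one side, and all others on the other side. No half outside the component contains a cause of the first side. Every other non-leaf member has both halves inside the component or both outside. Hence we have a split.

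Suppose that no matching edge is a bridge. Kotzig's theorem [14] states that if a nonempty graph has a unique perfect matching, then that matching contains a bridge. Thus $G$ has a second perfect matching, and so a cycle alternating between matching edges and cause edges. A matching algorithm finds one in polynomial time.

Pick a shared cause for each cause edge of the cycle. A cause lies in at most one of the halves in $S$ and at most one in $T$. Hence the picked causes are distinct, and each half on the cycle contains exactly one. Two of them reinforce in $S$ iff they lie in the same member of $S$. They undermine in $T$ iff they lie in the same member of $T$. In cyclic order, they form a ring. □

### Proof of Lemma 3

For all values in $\{0,*,1\}$,

$$(A_1\vee R_1)\wedge(A_2\vee R_2)\le(A_1\wedge A_2)\vee R_1\vee R_2.\tag{7}$$

Indeed, the two sides equal $*$ simultaneously. Suppose that the left side is $1$. If some $R_i=1$, the right side is $1$. Otherwise neither $A_i$ is $0$ and at least one is $1$, so $A_1\wedge A_2=1$.

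In Case T, monotonicity gives $S\le M$, and (7) gives $M\le T$. Case S follows by exchanging $\wedge$ with $\vee$, $0$ with $1$, and $S$ with $T$. □

### Proof of Theorem 1

Suppose that there is a ring. Let $g_j$ be the smallest subformula of $T$ containing $c_{2j},c_{2j+1}$. Let $g'_j$ be the smallest subformula of $S$ containing $c_{2j-1},c_{2j}$. A third ring cause in $g_j$ would undermine one of $c_{2j},c_{2j+1}$, contrary to Definition 2. Hence the $g_j$ are disjoint, and each of their halves contains exactly one ring cause. The same holds for the $g'_j$.

Give the ring causes the values $0$ and $1$ alternately, in either of the two possible ways, and make all other causes inactive. Every $g_j$ is $0$ and every $g'_j$ is $1$. Thus $T=0$ and $S=1$.

Conversely, apply Lemma 2 recursively. A ring found in a restricted pair is a ring of the original pair. If none is found, we reach single causes, and Lemma 3 gives $S\le T$ by induction. This procedure takes polynomial time. Lemma 1 gives the statement on coherence. □

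### Proof of Theorem 3

Chazelle and Rosenberg [17] prove that, for each $m$, there are $m$ intervals in $\{1,\dots,m\}$ whose sums require $\Omega(m\,\alpha(m))$ operations over any faithful commutative semigroup. The semigroup $(\{0,1\},\mathrm{OR})$ is faithful; see [18, Sec. 4.1]. Use these intervals in Section VI, with $n=2m$.

*Coherence.* Lowering $\pi(I)$ from $t+1$ to $t$ replaces a subformula $b_t\wedge(f_I\vee R)$ by $f_I\vee(b_t\wedge R)$. By (7), this cannot lower the value of (6). Hence $T_2\le T_1$.

*The CPT.* Let each active cause draw $e^0$ or $e^2$ with probability $1/2$ each. Suppose that only $f_I$ and $b_t$ are active. Then $Q_\pi$ equals $1$ with probability $3/4$ if $\pi(I)\le t$, and with probability $1/4$ otherwise. Thus $P(e^1\mid x)$ is $1/2$ if $t\in I$, and $0$ otherwise.

Take a circuit of size $s$ for the polynomial of the CPT. Set $\lambda_{e^1}$ and all $\lambda_{c^0}$ to $1$, and set $\lambda_{e^0},\lambda_{e^2}$ to $0$. Write $y_t$ and $w_I$ for the active indicators of $b_t$ and $f_I$. The coefficient of $y_tw_I$ in the output is positive iff $t\in I$. We may assume that the circuit has $O(s)$ nodes, two inputs per gate, and one leaf per variable.

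*Extraction.* For a node $v$, let $v_0$ be its constant term. Let $v_y$, $v_w$, and $v_{yw}$ collect its terms of the forms $y_t$, $w_I$, and $y_tw_I$. These parts add at a sum. At a product $v=pq$,

$$v_y=p_yq_0+p_0q_y,\qquad v_w=p_wq_0+p_0q_w,$$

$$v_{yw}=p_{yw}q_0+p_0q_{yw}+p_yq_w+q_yp_w.$$

Unfolding the last recurrence, the $yw$-part of the output is

$$\sum_{\text{products }v=pq}\gamma_v\,(p_yq_w+q_yp_w),\qquad\gamma_v\ge0.\tag{8}$$

Form a directed graph on the circuit nodes. Keep both arcs into each sum. At a product $v=pq$, keep $p\to v$ iff $q_0>0$, and $q\to v$ iff $p_0>0$. Since nothing cancels, $y_t$ reaches $v$ iff it occurs in $v_y$. The same holds for $w_I$ and $v_w$.

Take this graph together with a reversed copy. For each product $v=pq$ with $\gamma_v>0$, add an arc from the original $p$ to the copy of $q$, and one from the original $q$ to the copy of $p$. The result is acyclic and has $O(s)$ arcs. By (8), $y_t$ reaches the copy of $w_I$ iff $t\in I$.

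Discard nodes not reachable from any $y_t$, and let each remaining non-input node take the OR of its predecessors. This computes all $m$ interval sums with $O(s)$ operations. Therefore $s=\Omega(n\,\alpha(n))$. □

### Proof of Theorem 4

There are a constant $h>0$ and, for infinitely many $m$, a 3-regular bipartite graph with parts $U,W$ of size $m$, in which at least $h|Y|$ edges leave each set $Y$ of at most $m$ vertices. The graphs of [22] are an example. Introduce a cause $d_{uw}$ for each edge and a cause $b_u$ for each $u\in U$, so that $n=4m$. Let

$$T_1=\bigvee_{u\in U}\Big(b_u\wedge\bigvee_{w\sim u}d_{uw}\Big),\qquad T_2=\Big(\bigwedge_{u\in U}b_u\Big)\wedge\bigvee_{w\in W}\bigwedge_{u\sim w}d_{uw}.$$

*Coherence.* If $T_2=1$, then no $b_u$ is $0$. Moreover, either some $d_{uw}$ is $1$, or all edge causes are inactive and some $b_u$ is $1$. In both cases $T_1=1$.

*A separator.* Take a junction tree of a factorization. For each edge cause, attach a new leaf cluster containing only that cause. Duplicate clusters so that all degrees are at most three. Some link then has at least $m$ of the $3m$ new leaves on each side. Color each edge cause left or right according to its leaf. Color each $b_u$ by a side on which it occurs.

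Let the separator of this link have $N$ configurations. Fix a value of $e$, and view the CPT as a matrix whose rows and columns are configurations of the left and right causes. For each separator configuration, the sum over the remaining hidden variables factors into a left and a right term. Agreement with the separator is also a product of a left and a right condition. Hence the matrix has rank at most $N$.

*Many vertices meet both colors.* Let $B$ be the set of vertices incident to edges of both colors. Let $Y$ be the smaller of the two sets of vertices incident to only one given color. Then $|Y|\le m$. That color has at least $m$ edges, so $3(|Y|+|B|)\ge2m$. All edges leaving $Y$ end in $B$, so $h|Y|\le3|B|$. Hence $|B|=\Omega(m)$, and one of $U,W$ contains $r=\Omega(m)$ vertices of $B$.

*Rank.* If that part is $W$, choose two differently colored edge causes at each of these vertices. If it is $U$, choose at each vertex $u$ the cause $b_u$ and an edge cause of the opposite color. Fix all unchosen causes as inactive. Then $T_2$ in the first case, or $T_1$ in the second, becomes a disjunction of $r$ conjunctions, each of one left and one right cause.

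The probability that this formula is not $1$ is the $r$-fold Kronecker power of

$$\begin{pmatrix}1&1-p\\1-p&1-p^2\end{pmatrix},$$

where $p=1/3$ for $T_2$ and $p=2/3$ for $T_1$. The determinant is $2p(1-p)\ne0$, so the power has rank $2^r$. It is a submatrix of $1-P(e^2\mid x)$ or of $P(e^0\mid x)$. Therefore $N\ge2^r-1$. The separator is contained in an original cluster, which proves the result. □

### Proof of Lemma 5

We use a standard property of read-once formulas. Delete the leaves of value $*$, and suppose that some leaf remains. The formula is $0$ iff some maximal set of pairwise reinforcing leaves consists of zeros. This follows by induction: for $A\wedge B$, the maximal sets are those of $A$ and those of $B$; for $A\vee B$, they are unions of one from each. Dually, the formula is $1$ iff some maximal set of pairwise undermining leaves consists of ones.

Given a violation, choose such a set $Z$ of zeros for $T$, and such a set $K$ of ones for $S$. If $S=*$, let $K$ be empty. We select a sequence of leaves, starting at the source.

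- After the source or a cause in $K$, select a leaf of $Z$ that undermines it in $T$.
- After a cause in $Z$, select a leaf of $K$ that reinforces it in $S$.

Maximality guarantees each choice. Stop on reaching a sink or a previously selected cause.

Delete all unselected sinks, and make all unselected causes inactive. At most one sink remains. Every remaining active leaf of $T$ outside $Z$ undermines a selected leaf of $Z$, so $T=0$. Likewise, $S$ is $1$ or has no active leaves. □

### Proof of Lemma 6

Define $g_j,g'_j$ as in the proof of Theorem 1. Under either alternating outcome of the ring, with other causes inactive, each $g'_j$ is $1$. Each $g_j$ that does not contain the source is $0$.

We need one further observation. Suppose that exactly one leaf within the $g_j$, other than the ring causes, has value $1$. Choose the alternating outcome that puts $0$ in the opposite half of the $g_j$ containing that leaf. Then all $g_j$ are still $0$. Dually, one additional leaf of value $0$ within the $g'_j$ can be tolerated.

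If the source lies in some $g_j$, this observation gives $T=0$ and $S=1$, a violation.

Otherwise, replace each $g_j$ by $0$ and each $g'_j$ by $1$. If a cause now occurs in only one formula, replace that occurrence by a sink. Call the result $(S',T')$. By monotonicity, $S\le S'$ and $T'\le T$. Thus $S'\le T'$ implies $S\le T$.

Conversely, suppose that $(S',T')$ has a violation. By Lemma 5, it has one with all sinks deleted, except possibly one sink $\sigma$. Extend this outcome to the original causes as follows. If $\sigma$ replaced a cause, give that cause the value of $\sigma$. Make the other removed causes inactive, except for the ring.

At most one additional leaf $1$ now lies in the $g_j$, or one additional leaf $0$ in the $g'_j$, and these do not both occur. By the observation, an alternating outcome of the ring makes all $g_j$ equal to $0$ and all $g'_j$ equal to $1$. At the position of each deleted sink, the value is now $*$ or the value of that sink. Restoring a sink can only lower $T$ or raise $S$. Hence we have a violation of $(S,T)$. □

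### Proof of Lemma 7

Let $A\wedge B$ be the member of $T$ that contains the source, with the source in $A$. If $B$ contains a sink, making all causes inactive gives a violation. Assume that it does not.

Form $G$ as in the proof of Lemma 2. Add a *sink edge* from $A$ to every other half that contains a sink and is not already adjacent to $A$.

Suppose that a matching edge is a bridge. Delete it, and take a component that contains one of its endpoints but not $A$. No half in this component contains a constant. As in Lemma 2, its causes form one side of a split. All constants go to the other side.

Otherwise, Kotzig's theorem gives an alternating cycle. As there is no ring, the cycle uses a sink edge. It uses exactly one, since all sink edges meet $A$. Write it as

$$A,\ B,\ H_1,\ H'_1,\ \dots,\ H_r,\ H'_r,\ A,$$

where $H_i,H'_i$ are the halves of a member and $H'_r$ contains a sink.

Pick a shared cause for each cause edge. Give it value $0$ if the edge leaves a member of $T$, and value $1$ if it leaves a member of $S$. Make all other causes inactive. Each of $B,H'_1,\dots,H'_r$ then has value $0$ if it is in $T$, and value $1$ if it is in $S$. For $H'_r$, the sink supplies this value.

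Hence the members on the cycle are $0$ in $T$ and $1$ in $S$. The other members contain only sinks and inactive causes. This is a violation. □

### Proof of Theorem 5

The proof of Lemma 1 applies to outcomes with $a_\ell\ne*$. For each pair of consecutive trees, we treat $\ell=1$ and $\ell=0$ separately. Exchanging $\wedge$ with $\vee$, $0$ with $1$, and $S$ with $T$ reduces the second case to the first. It therefore suffices to treat the pointed pair $(S,T)$ obtained from $\ell=1$.

*Decision.* Search for a ring by applying Theorem 1 with constants deleted. Apply Lemma 6 while a ring exists. We either conclude that there is a violation, or reach a pair $(S^\circ,T^\circ)$ without rings such that $S\le T$ iff $S^\circ\le T^\circ$.

If the source is a member, then $T^\circ$ is identically $1$, and the inequality holds. Otherwise apply Lemma 7. A split has one side without constants, whose pair satisfies the inequality by Theorem 1. The other side is a smaller pointed pair without rings. If it has a violation, so does the whole pair, by making the constant-free side inactive. If it has none, Lemma 3 gives the inequality for the whole pair. Recursion thus decides the inequality in polynomial time.

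*Compilation.* Suppose that $S\le T$. The formulas $S\le S^\circ\le T^\circ\le T$ all contain constants, so none takes the value $*$. Over the original non-persistent causes,

$$D(S,T)=D(S,S^\circ)+D(S^\circ,T^\circ)+D(T^\circ,T).$$

Formula $S^\circ$ arises from $S$ by replacing subformulas by constants. Recording the old and new value at each remaining position gives $D(S,S^\circ)$ at cost $O(n)$ by the composition rule. The same holds for $D(T^\circ,T)$.

For the middle term, follow the proof of Lemma 4. Use Lemma 7 at pointed nodes of the recursion and Lemma 2 at the others. The recursion has $O(n)$ nodes. A pointed branch ends when the source is a member, and there $D$ is the profile entry $\langle S=0\rangle$ of that node. Steps 1 and 2 and identity (4) are unchanged. On a pointed side, (5) still partitions the outcomes and determines both values, with $S_i=*$ now implying $T_i=1$. The cost is $O(n\,\alpha(n))$. Multiply the result by $\mu_{c,0}+\mu_{c,*}+\mu_{c,1}$ for each cause $c$ removed by Lemma 6.

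Finally, multiply the results for $\ell=1$ and $\ell=0$ by $\mu_{\ell,1}$ and $\mu_{\ell,0}$, and add. The proof of Theorem 2, with $\mu_{\ell,*}=0$, completes the SPN. □
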